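# The Best Convergence Rate of Gradient Tracking with Local Step Lengths over Unbalanced Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the gradient tracking iteration of Gao and Mo can be made without its momentum term, by choosing only its constant weights and local step lengths. The $n$ local functions are smooth and strongly convex, with condition number $\kappa\ge2$ and arbitrary dimension. On every strongly connected graph, every choice needs $\Omega(\sqrt\kappa+(\kappa/n)^{2/3})$ iterations per digit of accuracy in the worst case. An explicit choice attains this order on every complete graph with $n\ge4$, and on every graph with a four-agent hub of bounded depth. Thus four agents can reduce the order $\kappa$ of constant-step gradient descent to $\kappa^{2/3}$, and no further. Nesterov's order $\sqrt\kappa$ is attainable exactly when $n$ is at least of order $\kappa^{1/4}$. On quadratic functions, four agents already attain $\sqrt\kappa$.

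**Keywords:** Distributed optimization · Gradient tracking · Local step lengths · Unbalanced directed graph · Lower bound

## 1 Introduction

Gradient tracking is a standard way to minimize an average of local functions over a directed network. The AB and Push–Pull methods [2,3] mix the iterates with a row-stochastic matrix and the gradient estimates with a column-stochastic matrix. Different step lengths at different agents were allowed in [3–5]. In those analyses the difference is tolerated, and it does not improve the dependence on the condition number $\kappa$. Faster convergence has been sought through added momentum [5,6]. Gao and Mo [1] combine local step lengths with a one-sided momentum term. They prove linear convergence for small parameters and observe a speedup numerically, but leave the best parameters to manual tuning.

This raises the question of what the best tuning can achieve. Exact worst-case rates of two gradient tracking methods are obtained in [7], together with conditions under which they equal the centralized rate. In [8], local step lengths improve a server-assisted method over finite horizons when the local smoothness constants differ. For a single agent, step lengths that vary in time reduce the complexity to about $\kappa^{0.786}$ [9]. We know of no earlier result that determines the best order of gradient tracking over all constant weights and local step lengths.

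We show that for the iteration of [1] without momentum, optimized over all networks with $n\ge4$ agents, the number of iterations per digit is
$$\Theta\big(\sqrt\kappa+(\kappa/n)^{2/3}\big).$$
Two features of [1] are both needed. The step lengths must differ, and the gradient increment must be added before mixing. Without either one, the order for fixed $n$ is at least $\kappa$.

The construction couples a fast and a slow iterate, as in linear coupling [10], and routes information along trees, as in [11]. The analysis uses Zames–Falb multipliers [12,13] and the homotopy argument of [14]. The idea that such multipliers are necessary in unbounded dimension is due to Kharitenko and Scherer [15]. We prove a version with a rate and one multiplier per agent. Analytic interpolation was used for lower bounds on quadratics in [16]. Here the exponent $2/3$ comes from a Wiener–Hopf factorization of the agents' multipliers.

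Throughout, $\mathbf 1$ is the all-ones vector, $e_j$ is a coordinate vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Kronecker products with the identity are omitted. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants.

## 2 Graph Theory Foundation and Problem Description

Let $\mathcal G=(\{1,\dots,n\},\mathcal E)$ be a directed graph, where $(j,i)\in\mathcal E$ means that $j$ can send to $i$. The agents seek the minimizer $x^*$ of
$$f(x)=\frac1n\sum_{j=1}^nf_j(x),\qquad x\in\mathbb R^m. \tag{1}$$

**Assumption 1.** $\mathcal G$ is strongly connected and contains all self-loops.

**Assumption 2.** Each $f_j$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa=L/\mu\ge2$.

These two assumptions always hold. The next one is used only for the upper bounds.

**Assumption 3 (hub of depth $d$).** Agents $1,2,3,4$ are linked pairwise in both directions. In the subgraph on $\{4,\dots,n\}$, every agent has a path to agent 4 and a path from agent 4, each of length at most $d$.

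**Remark 1.** A complete graph with $n\ge4$ has a hub of depth at most 1. Any strongly connected graph acquires a hub when three new agents form a clique with one of its vertices.

## 3 Algorithm Design

Write $g_k=(\nabla f_j(x_{j,k}))_j$. The iteration of [1] is
$$x_{k+1}=Ax_k-Ds_k+\beta[Ax_k-x_k]_-,\qquad s_{k+1}=B(s_k+g_{k+1}-g_k),\qquad s_0=g_0. \tag{2}$$
We read $[\cdot]_-$ as the componentwise negative part. A *design* consists of a row-stochastic $A$, a column-stochastic $B$ and $D=\operatorname{diag}(\alpha_j)$ with all $\alpha_j>0$. The weights $a_{ij},b_{ij}$ are positive exactly when $(j,i)\in\mathcal E$. Let $\pi_r,\pi_c$ be the probability vectors with $\pi_r^TA=\pi_r^T$ and $B\pi_c=\pi_c$. Put
$$K=DB,\qquad \bar\eta=\pi_r^TK\pi_c .$$

The worst-case rate of a design, with $\beta=0$, is
$$\varrho=\sup_{m,\,f_1,\dots,f_n,\,x_0}\ \limsup_{k\to\infty}\|x_k-\mathbf 1x^*\|^{1/k}.$$
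We measure iterations per digit by $T=1/(1-\varrho)$, with $T=\infty$ if $\varrho\ge1$.

Our design is a small perturbation of a sparse *prototype* $(A^\circ,B^\circ,K^\circ)$. Let $c_0\le1/4$ be a small absolute constant, fixed in Lemma 8, and set
$$\Lambda=c_0\min\{\kappa^{-1/2},(n/\kappa)^{2/3}\},\quad c=16(d+1),\quad \lambda=\frac\Lambda c,\quad w=\frac{\sqrt\Lambda}c,\quad \eta=\frac{\lambda}{100n\mu}. \tag{3}$$
Note that $cw\le1/2$ and $\lambda\le w/2$. Shortest paths below are taken in the subgraph on $\{4,\dots,n\}$, and unlisted entries are zero.

- In $A^\circ$, let $a_{11}=a_{32}=a_{42}=1$, $a_{21}=\lambda$ and $a_{22}=1-\lambda$. Each $j>4$ gives weight 1 to its predecessor on a shortest path from agent 4.
- In $B^\circ$, let $b_{41}=b_{42}=b_{33}=1$, $b_{34}=w$ and $b_{44}=1-w$. Each $j>4$ sends weight 1 to its successor on a shortest path to agent 4.
- Let $K^\circ=\eta\,(e_1+\frac\lambda we_2)(e_3+cw\,e_4)^T$.

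Thus agent 2 averages the fast iterate of agent 1 over about $1/\lambda$ rounds. Agent 4 releases gradient increments to agent 3 over about $1/w$ rounds.

Let $\tilde A,\tilde B$ be the uniform row- and column-stochastic weights on $\mathcal G$, and let
$$Z=(e_1+e_2-2e_3)e_3^T+cw(e_1+e_2-2e_4)e_4^T.$$
For $0<\vartheta\le1/4$ define
$$\begin{gathered}A=(1-\vartheta)A^\circ+\vartheta\tilde A,\qquad B=(1-\vartheta^2)(B^\circ+\vartheta Z)+\vartheta^2\tilde B,\\ \alpha_1=\eta/\vartheta,\qquad \alpha_2=\eta\lambda/(w\vartheta),\qquad \alpha_j=\vartheta/L\quad(j\ge3).\end{gathered} \tag{4}$$
This is a design. The first two rows of $B^\circ$ vanish, so $(A,B,DB)\to(A^\circ,B^\circ,K^\circ)$ as $\vartheta\to0$.

## 4 Algorithm Convergence Analysis

Lemmas 1–6 are general. Lemmas 7–9 serve the analysis of the prototype. We work with the system
$$x_{k+1}=Ax_k-Ky_k,\qquad y_{k+1}=By_k+g_{k+1}-g_k,\qquad \mathbf 1^Ty_k=\mathbf 1^Tg_k. \tag{5}$$

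**Lemma 1.** Let $\beta=0$. Every run of (2) solves (5) for $k\ge1$. Conversely, every solution of (5) gives a run of (2), after linear functions with zero sum are added to the $f_j$.

**Proof.** Given a run, put $y_{k+1}=s_k+g_{k+1}-g_k$. Given a solution of (5), put $s_k=By_k$ and add $\langle s_{j,0}-g_{j,0},\cdot\rangle$ to $f_j$. This changes neither $f$ nor the gradient differences, and it produces the required initialization. ∎

By a translation and the same modification, we may normalize (5) so that $x^*=0$, $f_j(0)=0$ and $\nabla f_j(0)=0$. In the state $\xi=(x,y-g)$, whose second part has zero sum, (5) reads
$$\xi_{k+1}=\mathcal A\xi_k+\mathcal Bg_k,\qquad \mathcal A=\begin{pmatrix}A&-K\\0&B\end{pmatrix},\quad \mathcal B=\begin{pmatrix}-K\\B-I\end{pmatrix}.$$
The equation $z\xi=\mathcal A\xi+\mathcal Bg$ is equivalent to
$$(zI-A)x=-Ky,\qquad (zI-B)y=(z-1)g,\qquad \mathbf 1^Ty=\mathbf 1^Tg. \tag{6}$$

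**Lemma 2.** Suppose a design has $\varrho<1$. For $|z|>\varrho$ and $u\in\mathbb C^n$, system (6) with $g=\mu x+u$ has a unique solution, and we write $x=-R(z)u$. The matrix $R$ is analytic in this region, and
$$\lim_{z\to\infty}zR(z)=K,\qquad R(1)=\frac{\mathbf 1\mathbf 1^T}{n\mu},\qquad \mathbf 1^TR'(1)\mathbf 1=-\frac1{\bar\eta\mu^2}.$$

**Proof.** A nonzero solution with $u=0$ has $x\ne0$, since otherwise $DBy=0$ and $zy=By=0$. Then $z^k(x,y)$ solves (5) for $f_j=\frac\mu2|\cdot|^2$ on $\mathbb C=\mathbb R^2$, which contradicts $|z|>\varrho$. Hence the resolvent exists, and its expansion at infinity gives the first identity.

At $z=1$ the solution is $y=0$, $x=-\mathbf 1\mathbf 1^Tu/(n\mu)$. Now take $u=\mathbf 1$, so that $x=-\mathbf 1/\mu$ and $g=y=0$ at $z=1$. Differentiating (6) there gives $(I-B)y'=0$, so $y'=\pi_c\,\mu\mathbf 1^Tx'$. It also gives $x+(I-A)x'=-Ky'$. Multiplying by $\pi_r^T$ yields $1/\mu=\bar\eta\mu\,\mathbf 1^Tx'$. ∎

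Fix $\rho\in(0,1)$. Put $\varepsilon=1-\rho^2$, $\sigma=z-1$ and $\mathbb T=\{|z|=\rho\}$. On $\mathbb T$,
$$\bar z=\rho^2/z,\qquad \sigma+\bar\sigma=-\varepsilon-|\sigma|^2. \tag{7}$$
Let $\mathcal M$ be the convex cone of *multipliers*
$$M(z)=\gamma_0-\sum_{t\in\mathbb Z\setminus\{0\}}\gamma_tz^t,\qquad \gamma_t\ge0,\quad M(1)\ge0,\quad M(\rho^2)\ge0 .$$
Since $2\rho^t\le1+\rho^{2t}$, we have $\operatorname{Re}M\ge0$ on $\mathbb T$. By (7), $\mathcal M$ is closed under conjugation on $\mathbb T$ and contains $1$, $-\bar\sigma$ and $|\sigma|^2$.

Let $\ell_\rho$ be the space of sequences with $\|v\|_\rho^2=\sum_{k\ge0}\rho^{-2k}\|v_k\|^2<\infty$, extended by zero to $k<0$. Write $\hat v(z)=\sum v_kz^{-k}$, and let $\int$ denote the mean over $\mathbb T$.

**Lemma 3** (cf. [12,13])**.** Let $f_j$ be normalized, $x\in\ell_\rho$, $g_k=\nabla f_j(x_k)$ and $M\in\mathcal M$. Then
$$\int\operatorname{Re}(M\hat g^*\hat x)\ge\frac12\int\operatorname{Re}M\,\big(\mu\|\hat x\|^2+\|\hat g\|^2/L\big).$$

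**Proof.** Let $\Phi\ge0$ be convex with $\Phi(0)=0$, and let $u,v\in\ell_\rho$ satisfy $u_k\in\partial\Phi(v_k)$. Put $S=\sum\rho^{-2k}\Phi(v_k)$ and $r(t)=\sum\rho^{-2k}\langle u_k,v_{k+t}\rangle$. The subgradient inequality gives $r(0)\ge S\ge0$ and $r(0)-r(t)\ge(1-\rho^{2t})S$. By Parseval's identity,
$$\int\operatorname{Re}(M\hat u^*\hat v)=M(1)r(0)+\sum_{t\neq0}\gamma_t\big(r(0)-r(t)\big)\ge M(\rho^2)S\ge0.$$
Apply this with $M$, $\Phi=f_j-\frac\mu2\|\cdot\|^2$ and $(v,u)=(x,g-\mu x)$. Apply it again with $\bar M$, $\Phi=f_j^*-\frac1{2L}\|\cdot\|^2$ and $(v,u)=(g,x-g/L)$, where $f_j^*$ is the convex conjugate. Average the two inequalities. ∎

**Lemma 4.** Suppose a design has $\varrho<\rho<1$. Put $l=L-\mu$ and $H=R+I/l$. There are $M_1,\dots,M_n\in\mathcal M$, not all zero, such that
$$\operatorname{Re}\,u^*\operatorname{diag}(M_j(z))H(z)u\ge0\qquad(z\in\mathbb T,\ u\in\mathbb C^n).$$

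**Proof.** Take $\varphi\in\mathbb R^n$ and finitely many pairs $(z_a,u^a)\in\mathbb T\times\mathbb C^n$, $1\le a\le J$. Put $v^a=-H(z_a)u^a$. In $\mathbb C^J=\mathbb R^{2J}$ define $u_{j,k}=(z_a^ku^a_j)_a$ and $v_{j,k}=(z_a^kv^a_j)_a$. Then
$$\langle u_{j,k},v_{j,k+t}\rangle=\rho^{2k}r_j(t),\qquad r_j(t)=\sum_a\operatorname{Re}\big(\overline{u^a_j}\,z_a^tv^a_j\big).$$
For $t\ne0$ let
$$q_j(t)=\frac{(\rho^{2t}-1)\varphi_j+r_j(0)-r_j(t)}{1+\rho^{2t}}.$$
Its limits are $q_j(+\infty)=r_j(0)-\varphi_j$ and $q_j(-\infty)=\varphi_j$. So $q$ is continuous on the compact space $\Omega=\{1,\dots,n\}\times((\mathbb Z\setminus\{0\})\cup\{\pm\infty\})$. The functions $q$ obtained in this way form a convex cone, because lists of pairs can be scaled and concatenated.

We claim that no such $q$ is positive everywhere. Suppose one is, and define the finite convex functions
$$\Phi_j(v)=\max\Big\{0,\ \sup_{k\ge0}\big[\rho^{2k}\varphi_j+\langle u_{j,k},v-v_{j,k}\rangle\big]\Big\}.$$
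Positivity of $q$ gives $\Phi_j(0)=0$ and $\Phi_j(v_{j,k})=\rho^{2k}\varphi_j$. Hence $u_{j,k}\in\partial\Phi_j(v_{j,k})$. Let
$$f_j(x)=\tfrac\mu2\|x\|^2+\min_v\big\{\Phi_j(v)+\tfrac l2\|x-v\|^2\big\}.$$
The second term is a Moreau envelope, so $f_j$ satisfies Assumption 2 and is minimized at 0. At $x_{j,k}=v_{j,k}+u_{j,k}/l$ its gradient is $\mu x_{j,k}+u_{j,k}$.

The components of $x_k$ are $-z_a^kR(z_a)u^a$. By Lemma 2, $x_k$ is therefore part of a solution of (5), and $\|x_k\|=\rho^k\|x_0\|$. If $x_0=0$, then $r_j(0)\le0$, whereas $r_j(0)=q_j(+\infty)+q_j(-\infty)>0$. So $x_0\ne0$, and Lemma 1 gives $\varrho\ge\rho$. This contradiction proves the claim.

By the Hahn–Banach theorem, there is a nonzero finite measure $\nu\ge0$ on $\Omega$ against which every $q$ in the cone has nonpositive integral. Put $\gamma_{j,t}=\nu(j,t)/(1+\rho^{2t})$ and
$$M_j(z)=\nu(j,+\infty)+\sum_{t\ne0}\gamma_{j,t}(1-z^t).$$
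Testing with $\varphi=\pm e_j$ and $u^a=0$ gives $M_j(\rho^2)=\nu(j,-\infty)$. So the $M_j$ lie in $\mathcal M$ and are not all zero. Testing with $\varphi=0$ and a single pair gives the stated inequality. ∎

**Lemma 5.** Every nonzero $M\in\mathcal M$ factors on $\mathbb T$ as $M=\omega\phi\bar\chi$ with $\omega>0$. Both $\phi$ and $\chi$ have real coefficients, are analytic for $|z|>\rho$, and are continuous and zero-free for $|z|\ge\rho$. Both satisfy
$$\phi(\infty)=1,\qquad \varepsilon\le\phi(1)\le1,\qquad 0\le\phi'(1)/\phi(1)\le1/\varepsilon, \tag{8}$$
and their coefficients of $z^{-1}$ lie in $[-1,0]$.

**Proof.** We use the Wiener–Hopf factorization of a possibly defective random walk [17, XII.3 and XVIII.3], which states the following. Let $p_t\ge0$ and $\sum p_t\le1$. Weight each lattice path from 0 by the product of the $p_t$ over its steps. Let $p_k^+$ be the total weight of paths that end at $k$ on first becoming positive, and $p_k^-$ that of paths that end at $-k$ on first becoming negative. Let $p^0$ be the weight of paths that stay negative until they end at 0. Then $\sum_kp_k^\pm\le1$, and for $|z|=1$,
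$$1-\sum p_tz^t=(1-p^0)\Big(1-\sum_{k\ge1}p_k^-z^{-k}\Big)\Big(1-\sum_{k\ge1}p_k^+z^k\Big).$$

Take $p_t=\gamma_t/\gamma_0$ for $t\neq0$, and $p_0=0$. Replacing $p_t$ by $p_t\theta^t$ multiplies $p_k^\pm$ by $\theta^{\pm k}$ and preserves $p^0$. The total mass is at most 1 for $\theta=1$ and $\theta=\rho^2$, so $\sum p_k^+\le1$ and $\sum p_k^-\rho^{-2k}\le1$. For $\theta=\rho$ the mass is less than 1, so the identity holds on $\mathbb T$ and $p^0<1$. Set
$$\omega=\gamma_0(1-p^0),\qquad \phi=1-\sum p_k^-z^{-k},\qquad \chi=1-\sum p_k^+\rho^{2k}z^{-k}.$$
Both functions have the form $1-\sum_{k\ge1}a_kz^{-k}$ with $a_k\ge0$ and $\sum a_k\rho^{-2k}\le1$. Such a function is within $\rho$ of 1 for $|z|\ge\rho$, and lies in $[\varepsilon,1]$ at $z=1$. On $[\rho^2,\infty)$ it is nonnegative, nondecreasing and concave, which gives the derivative bound. ∎

**Lemma 6.** Let $P(z)=P_0+P_1/z+\cdots$ be analytic for $|z|>\rho$, with real matrix coefficients, $P_0$ diagonal and $P+P^*\succeq0$. For real vectors $u,v$,

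(a) $v^TP(1)v\le\frac{1+\rho}{1-\rho}\,v^TP_0v$;

(b) $|P_{ij}'(1)|\le\frac2\varepsilon\sqrt{P_{ii}(1)P_{jj}(1)}$;

(c) $|u^TP_1v|\le2\sqrt{(u^TP_0u)(v^TP_0v)}$.

**Proof.** The Herglotz representation gives $P(z)=\int_{\mathbb T}\frac{z+\zeta}{z-\zeta}\,d\Sigma(\zeta)$ for a positive semidefinite matrix measure $\Sigma$ of mass $P_0$. The Hermitian part of $P(1)$ has kernel $\varepsilon/|1-\zeta|^2\le\frac{1+\rho}{1-\rho}$, which gives (a). The kernels of $P'(1)$ and $P_1$ are $-2\zeta/(1-\zeta)^2$ and $2\zeta$. The Cauchy–Schwarz inequality gives (b) and (c). ∎

We turn to the prototype and take $\rho=1-10^{-4}\lambda$. Put
$$h=\frac\lambda{\sigma+\lambda},\qquad \psi=1+\frac\sigma w .$$
The pull and push delays are $\tau_j=0$, $\tau_j'=1$ for $j=1,2$, and $\tau_j=1+\operatorname{dist}(4,j)$, $\tau_j'=\operatorname{dist}(j,4)$ for $j\ge4$. Call an agent *regular* if $j\notin\{1,3\}$, and define
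$$\begin{aligned}U_1&=1,&V_1&=(1+c\sigma)\psi^{-1}z^{-1},\\U_3&=h\psi z^{-1},&V_3&=1,\\U_j&=h\psi z^{-\tau_j},&V_j&=(1+c\sigma)\psi^{-1}z^{-\tau_j'}\quad(j\text{ regular}).\end{aligned}$$

**Lemma 7.** For $|z|\ge\rho$, every solution of (6) for the prototype satisfies, with $\zeta=x_1$,
$$x_j=U_j\zeta,\qquad \sigma\zeta=-\eta\sum_jV_jg_j. \tag{9}$$
If also $g=\mu x$, the solution is zero.

**Proof.** Let $S=\sum_{j\ne3}z^{-\tau_j'}g_j$. Solving along the push tree gives $(\sigma+w)y_4=\sigma S$. Then $\sigma y_3=wy_4+\sigma g_3$ gives $y_3=S/\psi+g_3$. At $z=1$ this formula follows instead from $\mathbf 1^Ty=\mathbf 1^Tg$, since the other $y_j$ vanish. Hence $y_3+cwy_4=\sum V_jg_j$. The first row of (6) now gives the second equation of (9). The second row gives $(\sigma+\lambda)x_2=\lambda\psi\zeta$, and the remaining rows are delays.

Let $g=\mu x$. If $\zeta=0$, the whole solution vanishes. Otherwise $\sigma=-\lambda F(z)/100$, where $F=\frac1n\sum U_jV_j$ and $F(1)=1$. Each $U_jV_j$ is a delay of length at most $c$, times a convex combination of 1 with $h$ or with $1/\psi$. On $|z|\ge1-\lambda/2$ the delay, $h$ and $1/\psi$ each have modulus at most 2, so $|F|\le4$. Thus $|\sigma|\le\lambda/25$. The Schwarz lemma on $|\sigma|\le\lambda/2$ gives $|F-1|\le10|\sigma|/\lambda\le0.4$. Therefore $|z|\le1-0.006\lambda<\rho$, a contradiction. ∎

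**Lemma 8.** If $c_0$ is small enough, there are $M_j\in\mathcal M$ with $\operatorname{Re}M_j\ge0.4$ and $|M_j|=O(\lambda^{-2})$ on $\mathbb T$ such that, for $z\in\mathbb T$, (9) implies
$$\sum_j\operatorname{Re}(M_j\bar g_jx_j)\le\frac14\sum_j\operatorname{Re}M_j\,\big(\mu|x_j|^2+|g_j|^2/L\big). \tag{10}$$

**Proof.** The implied constants below do not depend on $c_0$. Put $\Delta=\lambda+c|\sigma|^2$ and $\Delta_3=\lambda+|\sigma|^2/w\le\Delta/(cw)$. On $\mathbb T$ we have $|\sigma+\lambda|\ge(1-10^{-4})\lambda$, so $|h|^2\le1+3\cdot10^{-4}$. Also $\varepsilon\le2\cdot10^{-4}\lambda$ and $h\sigma=\lambda(1-h)$.

*Step 1: the multipliers.* By (7),
$$N_{a,t}:=(\sigma+a)(1+t\bar\sigma)=(a-\varepsilon)+(1-at)(-\bar\sigma)+(t-1)|\sigma|^2 . \tag{11}$$
This lies in $\mathcal M$ when $a\ge\varepsilon$ and $1\le t\le1/a$. Let $t_j=c/2-\tau_j-\tau_j'$ for $j\ne3$, and $t_3=1/w-c/2-1$. Then $t_j-1\ge c/4$ for $j\neq3$, and $t_3-1\ge1/(2w)$. Define
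$$M_1=N_{w,t_1}/w-\psi h/2,\qquad M_j=N_{\lambda/2,t_j}/\lambda\quad(j\ne1).$$
The function $\psi h=\lambda/w+(1-\lambda/w)h$ has nonnegative coefficients in $z^{-1}$ and is at most $1.1$ at $z=1$ and $z=\rho^2$. So $1.1-\psi h\in\mathcal M$. Together with (11), this shows that all $M_j$ lie in $\mathcal M$, satisfy the stated bounds, and obey
$$\operatorname{Re}M_1\ge\frac\Delta{4w},\qquad \operatorname{Re}M_3\ge\frac{\Delta_3}{4\lambda},\qquad \operatorname{Re}M_j\ge\frac\Delta{4\lambda}\quad(j\text{ regular}). \tag{12}$$

*Step 2: reduction to a scalar inequality.* Put
$$W=|\psi|^2(1-h/2)(1+c\sigma/2),\qquad E_j=M_jU_j-W\bar V_j .$$
By (9),
$$\sum_jM_j\bar g_jx_j=-\frac{W\bar\sigma}\eta|\zeta|^2+\sum_j\bar g_jE_j\zeta .$$
Moreover $|g_jE_j\zeta|\le\operatorname{Re}M_j|g_j|^2/(4L)+L|E_j\zeta|^2/\operatorname{Re}M_j$. It therefore suffices to prove
$$\eta L\sum_j\frac{|E_j|^2}{\operatorname{Re}M_j}\le\operatorname{Re}(W\bar\sigma)+\frac{\eta\mu}4\sum_j\operatorname{Re}M_j|U_j|^2. \tag{13}$$

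*Step 3: the left side.* For $j\ne3$ let
$$G_j=z^{-\tau_j}(1+t_j\bar\sigma)-(1+c\sigma/2)(1+c\bar\sigma)\bar z^{-\tau_j'}.$$
For integers $0\le\tau\le c$ we have $|z^{-\tau}|\le2$ and $z^{-\tau}=1-\tau\sigma+O(c^2|\sigma|^2)$. If $c|\sigma|\le1$, expansion gives
$$G_j=-(\tau_j+c/2)(\sigma+\bar\sigma)+O(c^2|\sigma|^2).$$
If $c|\sigma|>1$, both terms of $G_j$ are $O(c^2|\sigma|^2)$. By (7), $G_j=O(c\Delta)$ in both cases. For regular $j$ we have $E_j=\psi(1-h/2)G_j$. For $j=1$ there is the additional term $\psi ht_1\bar\sigma/2=O(|\psi|c\lambda)$. Hence $E_j=O(|\psi|c\Delta)$ for all $j\ne3$. Finally,
$$E_3=\psi(1-h/2)z^{-1}\big[1+t_3\bar\sigma-(1+\bar\sigma/w)(1+c\sigma/2)(1+\sigma)\big].$$
Since $|\sigma|\le2$, the bracket equals $-(c/2+1)(\sigma+\bar\sigma)+O(c|\sigma|^2/w)$. Thus $E_3=O(|\psi|c\Delta_3)$.

By (12) and (3), the left side of (13) is at most
$$C|\psi|^2\Delta\,\frac{\kappa\lambda}n\Big(nc^2\lambda+c^2w+\frac{c\lambda}w\Big)=C|\psi|^2\Delta\Big(\kappa\Lambda^2+\frac{2\kappa\Lambda^{3/2}}n\Big)\le3Cc_0^{3/2}|\psi|^2\Delta. \tag{14}$$
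The three terms in the first parenthesis come from the regular agents, agent 1 and agent 3.

*Step 4: the right side.* From (7) and $h\sigma=\lambda(1-h)$,
$$\operatorname{Re}\big[(1-h/2)\bar\sigma\big]=\tfrac12(\lambda-\varepsilon-|\sigma|^2)(1-\operatorname{Re}h).$$
Since $\operatorname{Re}\sigma\le0$, we have $\operatorname{Re}h\le|h|^2$. There are at least $n/2$ regular agents, each with $|U_j|\ge|h\psi|$. So the right side of (13), divided by $|\psi|^2$, is at least
$$\tfrac12(\lambda-\varepsilon)(1-|h|^2)+\frac\lambda{2000}|h|^2+(0.24c-1.1)|\sigma|^2 .$$
This expression decreases in $|h|^2$, and $|h|^2\le1+3\cdot10^{-4}$. It is therefore at least $3\cdot10^{-4}\Delta$. Comparison with (14) proves (13) for small $c_0$. ∎

Say that a map $\Psi$ on the state space has *gain* $\Gamma$ if, for every input $b\in\ell_\rho$, the solution of
$$\xi_0=b_0,\qquad \xi_{k+1}=\Psi(\xi_k)+b_{k+1} \tag{15}$$
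satisfies $\|\xi\|_\rho\le\Gamma\|b\|_\rho$.

**Lemma 9.** Let $\rho\ge1/2$. If $\Psi$ has gain $\Gamma$ and $\|\Psi'(\xi)-\Psi(\xi)\|\le\|\xi\|/(4\Gamma)$ for all $\xi$, then $\Psi'$ has gain $2\Gamma$.

**Proof.** Take a solution for $\Psi'$, and let $X_k$ be its weighted norm over times $0,\dots,k$. Up to time $k$ it is a solution for $\Psi$ with an additional input of norm at most $X_k/(2\Gamma)$. Hence $X_k\le\Gamma\|b\|_\rho+X_k/2$. Let $k\to\infty$. ∎

## 5 Analysis of Convergence Results

**Theorem 1.** Under Assumptions 1 and 2, with $\beta=0$, every design satisfies
$$1-\varrho\le\min\Big\{\frac1{\sqrt\kappa},\ 10\Big(\frac n{\kappa-1}\Big)^{2/3}\Big\}.$$
If all step lengths are equal and $\kappa\ge n+1$, then also $1-\varrho\le54\,n\,\pi_r^T\pi_c/(\kappa-1)$.

**Proof.** We may assume $\varrho<1$. Fix $\rho\in(\varrho,1)$. We prove the bounds for $\rho$ and then let $\rho\downarrow\varrho$.

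Take $M_j=\omega_j\phi_j\bar\chi_j$ from Lemmas 4 and 5, with $\omega_j=0$ and $\phi_j=\chi_j=1$ if $M_j=0$. Define
$$P_{ij}(z)=\omega_i\,\phi_i(z)H_{ij}(z)/\chi_j(z).$$
Substituting $u_j=v_j/\chi_j(z)$ in Lemma 4 gives $P+P^*\succeq0$ on $\mathbb T$. The minimum principle extends this to $|z|>\rho$. So Lemma 6 applies, with $P_0=\operatorname{diag}(\omega_j)/l$. Put $N=(\kappa-1)/n$ and $\delta_j=\omega_j\phi_j(1)\chi_j(1)$. The $\delta_j$ are not all zero, and by Lemma 2,
$$\chi_i(1)P_{ij}(1)\chi_j(1)=\delta_iH_{ij}(1),\qquad H(1)=(N\mathbf 1\mathbf 1^T+I)/l. \tag{16}$$

*Step 1: the first bound.* Apply Lemma 6(a) with $v_j=\chi_j(1)$, and use (8):
$$\frac\kappa l\sum_j\delta_j\le\frac{1+\rho}{1-\rho}\cdot\frac1{\varepsilon l}\sum_j\delta_j .$$
Thus $\kappa\le(1-\rho)^{-2}$. The second bound is trivial if $N<1$, so assume $N\ge1$.

*Step 2: the $\delta_j$ are comparable.* The symmetric part of $(\delta_iH_{ij}(1))$ is positive semidefinite. Its $2\times2$ minors give $N^2(\delta_i+\delta_j)^2\le4(N+1)^2\delta_i\delta_j$. So all $\delta_j$ are positive, and $\delta_j\le16\delta_i$.

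*Step 3: a fast rate needs a large effective step.* By Lemma 6(b) and (16),
$$\delta_i\Big|R_{ij}'(1)+H_{ij}(1)\Big(\frac{\phi_i'(1)}{\phi_i(1)}-\frac{\chi_j'(1)}{\chi_j(1)}\Big)\Big|\le\frac2\varepsilon\sqrt{\delta_i\delta_j}\;\frac{2N}l .$$
With (8) and Step 2, this gives $|R_{ij}'(1)|\le18N/(\varepsilon l)=18/(\varepsilon n\mu)$. Summing over $i,j$ and using Lemma 2, we get
$$\varepsilon\le18\,n\mu\bar\eta . \tag{17}$$

*Step 4: the effective step cannot be too large.* By Lemmas 2 and 5, $P_1=\operatorname{diag}(\omega_j)(K+Y/l)$ with $Y$ diagonal and $\|Y\|\le1$. Lemma 6(c) gives
$$\big\|\operatorname{diag}(\omega_j)^{1/2}\,K\,\operatorname{diag}(\omega_j)^{-1/2}\big\|\le3/l. \tag{18}$$
Lemma 6(a) with $v=e_j$ gives $\chi_j(1)\ge\theta\phi_j(1)$, where $\theta=\varepsilon N/4$. By (8),
$$\theta\varepsilon^2\le\phi_j(1)\chi_j(1)\le1/\theta .$$
With Step 2 this yields $\omega_j/\omega_i\le16/(\theta\varepsilon)^2$. Since $\bar\eta$ is an average of entries of $K$, (18) implies
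$$\bar\eta\le\max_{i,j}K_{ij}\le\frac{12}{l\theta\varepsilon}=\frac{48}{lN\varepsilon^2}.$$
Combining this with (17) gives $\varepsilon^3N^2\le864$. Hence $1-\rho\le\varepsilon\le10N^{-2/3}$.

Finally, let $D=\alpha I$. Then $\alpha$ is an eigenvalue of $K=\alpha B$, so $\alpha\le3/l$ by (18). Substituting $\bar\eta=\alpha\pi_r^T\pi_c$ in (17) proves the last claim. ∎

**Theorem 2.** Under Assumptions 1–3, there are $\vartheta>0$ and $\beta_0>0$, independent of $m$ and of the $f_j$, such that iteration (2) with design (4) and $0\le\beta\le\beta_0$ satisfies
$$\|x_k-\mathbf 1x^*\|\le(n\kappa)^C\rho^k\big(\|x_0-\mathbf 1x^*\|+\|s_0\|/L\big),$$
where
$$\frac1{1-\rho}\le C(d+1)\Big(\sqrt\kappa+(\kappa/n)^{2/3}\Big).$$

**Proof.** Take $\rho=1-10^{-4}\lambda$, which has the stated size by (3). Scale so that $L=1$, and normalize the $f_j$. Let $\Psi(\xi)=\mathcal A\xi+\mathcal B(\nabla f_j(x_j))_j$ be the map of the prototype.

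*Step 1: a bound for solutions in $\ell_\rho$.* Suppose a solution of (15) lies in $\ell_\rho$. The eigenvalues of $\mathcal A$ belong to $\{0,1-w,1-\lambda,1\}$, so on $\mathbb T$,
$$\hat\xi=(zI-\mathcal A)^{-1}(\mathcal B\hat g+z\hat b).$$
Thus $\hat x=x^\circ+x^b$, where $(x^\circ,\hat g)$ satisfies (9) and $x^b$ is the contribution of $\hat b$.

Let $Q(x,g)$ be the left side of (10) minus its right side, summed over coordinates and averaged over $\mathbb T$. Lemma 8 gives $Q(x^\circ,\hat g)\le0$, and Lemma 3 gives $Q(\hat x,\hat g)\ge0.1\|g\|_\rho^2$. Since $Q$ is a bounded quadratic form, subtraction gives
$$\|g\|_\rho^2\le\Gamma_0\|b\|_\rho\big(\|g\|_\rho+\|b\|_\rho\big).$$
Hence $\|\xi\|_\rho\le\Gamma\|b\|_\rho$, with $\Gamma_0$ and $\Gamma$ independent of $m$ and of the $f_j$.

The resolvents of $A^\circ$ and $B^\circ$ are computed along the trees, and their entries are $O(\lambda^{-2})$ on $\mathbb T$. Also $|M_j|=O(\lambda^{-2})$, $\eta\le\kappa$ and $1/\lambda=O(n\kappa)$. So we may take $\Gamma=(n\kappa)^C$.

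*Step 2: all solutions lie in $\ell_\rho$.* Replace $f_j$ by $(1-\theta)\frac\mu2\|\cdot\|^2+\theta f_j$, with $0\le\theta\le1$. Step 1 applies for every $\theta$. At $\theta=0$ the map is linear, with spectral radius below $\rho$ by Lemma 7, so it has gain $\Gamma$. If the map has gain $\Gamma$ at $\theta$, Lemma 9 gives a finite gain on a neighborhood of $\theta$ of fixed length. Step 1 then improves that gain to $\Gamma$. Finitely many such steps reach $\theta=1$.

*Step 3: the actual design.* For $k\ge1$, iteration (2) with design (4) is given by a map $\Psi'$ on the same state space. Including the momentum term,
$$\|\Psi'(\xi)-\Psi(\xi)\|\le(\vartheta+\beta)(n\kappa)^C\|\xi\| .$$
Take $\vartheta=\beta_0$ to be a sufficiently large fixed power of $1/(n\kappa)$. By Lemma 9, $\|\xi_k\|\le2\Gamma\rho^{k-1}\|\xi_1\|$. The step lengths are polynomial in $n\kappa$, so the first iteration costs another factor $(n\kappa)^C$. ∎

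**Corollary 1.** For $n\ge4$ and $\kappa\ge2$, the infimum of $T$ over all strongly connected graphs on $n$ agents and all designs is
$$\Theta\big(\sqrt\kappa+(\kappa/n)^{2/3}\big),$$
with absolute constants. The same order holds on each graph with a hub of bounded depth.

The next result shows that the lower bound cannot be obtained from quadratic functions.

**Theorem 3.** Under Assumptions 1–3, with $\beta=0$, there is a design whose worst-case rate over quadratic $f_j$ is at most $1-1/(C(d+1)\sqrt\kappa)$.

**Proof.** Take $\Lambda=c_0\kappa^{-1/2}$ in (3), and $\rho=1-10^{-4}\lambda$. Modify the prototype as follows. Agent 4 pulls from agent 1 instead of agent 2. Agent 2 pushes to agent 3 instead of agent 4. In $B^\circ$, $w$ is replaced by $\lambda$. Finally,
$$K^\circ=\eta(e_1+c\lambda e_2)(e_3+c\lambda e_4)^T.$$
The elimination in Lemma 7 gives (9) with new $U_j,V_j$. For every agent, $U_jV_j=h(1+c\sigma)z^{-k_j}$ with $1\le k_j\le2d+1$.

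For $a\in[\mu,L]^n$ let $F_a(z)=\sigma+\eta\sum_ja_jU_jV_j$. This depends only on the products $U_jV_j$, so to study it we may refactor each product as for a regular agent. Lemma 8 holds for these factors, because only the term $\kappa\Lambda^2$ remains in (14). A zero of $F_a$ on $\mathbb T$ would give a solution of (9) with $x_j\neq0$ and $g_j=a_jx_j$. This violates (10), since $a_j>\frac14(\mu+a_j^2/L)$.

For $a=\mu\mathbf 1$, the argument of Lemma 7 excludes zeros in $|z|\ge\rho$. Zeros in this region are bounded and depend continuously on $a$, so there are none for any $a$. By compactness, $|F_a|$ has a positive lower bound there, uniformly in $a$.

Let $H_j$ be the Hessian of $f_j$. For a unit vector $\zeta\in\mathbb C^m$,
$$\zeta^*\Big(\sigma I+\eta\sum_jU_jV_jH_j\Big)\zeta=F_a(z),\qquad a_j=\zeta^*H_j\zeta .$$
So this matrix has a uniformly bounded inverse on $|z|\ge\rho$. Eliminating the variables other than $x_1$ introduces poles only at $0$ and $1-\lambda$. The modified prototype therefore has a finite gain, uniformly in $m$ and the $H_j$.

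Now use (4), with $\lambda$ in place of $w$ in $Z$ and with $\alpha_2=c\lambda\eta/\vartheta$. Lemma 9 completes the proof for small $\vartheta$. ∎

**Remark 2.** Suppose the increment is added after mixing, so that $s_{k+1}=Bs_k+g_{k+1}-g_k$. Then (5) holds with $y=s$ and $K=D$, and the proof of Theorem 1 still applies. For $\kappa\ge n+1$, (18) gives $\alpha_j\le3/l$ for every $j$. Then (17) gives $1-\varrho\le54n/(\kappa-1)$, even with local step lengths.

**Remark 3.** The value $1-1/\sqrt\kappa$ in Theorem 1 is the known optimal centralized rate [18]. The term $(\kappa/n)^{2/3}$ is specific to iteration (2). It does not restrict methods with additional state, such as [6].

## 6 Example

Take six agents on a complete graph and let $\kappa\to\infty$. In (3), $\lambda$ has order $\kappa^{-2/3}$, $w$ has order $\kappa^{-1/3}$, and the effective step $\eta$ has order $\kappa^{1/3}/L$. The theorems give the following orders.

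| Setting, with $\beta=0$ | Best iterations per digit |
|---|---|
| Common step length | $\Omega(\kappa)$ |
| Local step lengths, increment added after mixing | $\Omega(\kappa)$ |
| Local step lengths, iteration (2) | $\Theta(\kappa^{2/3})$ |
| Local step lengths, iteration (2), quadratic functions | $O(\sqrt\kappa)$ |

No simulation is reported. The constants in the upper bounds are large and have not been optimized, so no advantage is claimed for moderate $\kappa$.

## 7 Conclusion

With constant parameters and no momentum, the best worst-case order of iteration (2) over networks of $n\ge4$ agents is $\sqrt\kappa+(\kappa/n)^{2/3}$. The lower bound holds on every strongly connected graph, with the dimension unrestricted. The matching design needs a hub of bounded depth and knowledge of $\mu$, $L$ and the graph. It remains valid for small positive $\beta$. The best order for two or three agents, on graphs without a hub, and for large $\beta$ is not settled here.
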